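\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Matroidal Entropy Functions of Gammoids Exist for Almost All Alphabet Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a connected matroid $M$ of rank at least two, the entropy functions on its ray, and on the 2-dimensional faces that it spans with rank-one matroids, are governed by the set $\chi_M$ of integers $v$ for which $\log v\cdot\mathbf{r}_M$ is entropic. In this paper, we prove that $\chi_M$ has natural density one whenever $M$ is a gammoid. Hence, for a gammoid, the known inner and outer bounds on these faces agree for almost all $v$. It also follows that every acyclic single-source multicast network satisfying the cut-set condition is solvable over almost every alphabet size. The codes are nonlinear, and are built from signed codes that come from Lubin--Tate formal groups. Density one fails for some matroids that are representable over all large fields.
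\end{abstract}

\section{Introduction}
Let $N_n=\{1,\dots,n\}$. A vector $(X_i,i\in N_n)$ of random variables with finite alphabets has the \emph{entropy function} $\mathbf{h}(A)=H(X_A)$, $A\subseteq N_n$. These functions form the entropy region $\Gamma_n^*$. It lies in the polymatroidal region $\Gamma_n$, the cone of monotone submodular set functions that vanish on the empty set. For $n\ge4$, even the closure of $\Gamma_n^*$ is smaller than $\Gamma_n$ \cite{zy}.

One way to study $\Gamma_n^*$ is to take the faces of $\Gamma_n$ one at a time \cite{matus06,cy,lc}. He and Chen \cite{hc1,hc2} sorted the 2-dimensional faces spanned by a matroid $M$ and a rank-one matroid into four types. Their description is relative to the \emph{p-characteristic set}
\[
\chi_M=\{v\in\Z: v\ge2,\ \log v\cdot\mathbf{r}_M\in\Gamma_n^*\}.
\]
For two of the types, each $v\notin\chi_M$ leaves a gap between the inner and the outer bound. So one wants to know $\chi_M$. For connected $M$ of rank at least two, it is the set of alphabet sizes of the partition representations \cite{matus99}, or variable strength orthogonal arrays \cite{ccb1}, of $M$.

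The set $\chi_M$ is closed under products and contains the order of each finite field that represents $M$. These facts miss many integers. If $M$ has a $U_{2,4}$ minor, they give no $v\equiv2\pmod4$. If $M$ has a $U_{2,k}$ minor, they give a set whose upper density tends to zero as $k$ grows. For uniform matroids, design theory does much better. The disproof of Euler's conjecture \cite{bsp} shows that $\chi_{U_{2,4}}$ omits only $2$ and $6$. All large $v$ belong to $\chi_{U_{2,k}}$ \cite{ces}, and to $\chi_{U_{t,k}}$ \cite{keevash2}. Chen, Cheng and Bai \cite{ccb2} showed that regular matroids admit every $v$, and studied matroids with $\chi_M=\chi_{U_{2,4}}$.

In this paper, we treat all \emph{gammoids}, that is, the matroids defined by disjoint paths in directed graphs. They include the uniform and the transversal matroids, and they are representable over all large fields \cite{pw,ip}. We say that \emph{almost all} $v$ have a property if the exceptions have natural density zero. Our main result, Theorem \ref{main}, is that
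\begin{center}
\emph{for every gammoid $M$, almost all $v$ belong to $\chi_M$.}
\end{center}
In particular, no congruence condition on $v$ is necessary. This closes almost all of the gaps above. It also extends the multicast theorem of Li, Yeung and Cai \cite{lyc} from large fields to almost all alphabet sizes, although multicast solvability is not monotone in the alphabet size \cite{dfz}. We do not prove that $\chi_M$ contains all large $v$.

The passage from a signed design to a true one through a product with a finite field goes back to Wilson \cite{wilson75}; see Blanchard \cite{blanchard} for orthogonal arrays. Our use of cyclotomic classes follows \cite{wilson72}, and our removal of negative terms in two rounds follows Keevash \cite{keevash3}. In those works the conditions on a design are linear. Here they are multilinear in several functions, each of which sees only some of the variables. The new steps are the construction of signed solutions from formal groups, and a device, called a pool, that separates the conditions on different functions.

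Section \ref{sec2} gives the preliminaries and formulates the problem. Section \ref{sec3} proves the main theorem. Section \ref{sec4} applies it to faces and networks and gives two obstructions.

\section{Problem formulation}\label{sec2}
\subsection{Preliminaries on matroids}
Let $I_e\subseteq N_s$ for $e\in N_n$, and write $I(A)=\bigcup_{e\in A}I_e$. In the \emph{transversal matroid} of this family, $W\subseteq N_n$ is independent if the sets $I_e$, $e\in W$, have distinct representatives. Its rank function is
\begin{equation}\label{rank}
\mathbf{r}(A)=\min_{B\subseteq A}\bigl(|I(B)|+|A\setminus B|\bigr).
\end{equation}
Given a directed graph with a set of initial vertices, call a set of vertices independent if it is the set of ends of disjoint paths from initial vertices. The restrictions of such matroids are the \emph{gammoids}. They are exactly the minors of transversal matroids \cite{ip}. See \cite{oxley} for background.

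Until the end of Section \ref{sec3}, we fix the family $(I_e)$. Loops are represented by constants, so we assume that every $I_e$ is nonempty and that $I(N_n)=N_s$.

A pair $(W,J)$ with $\varnothing\ne W\subseteq N_n$ and $J\subseteq N_s$ is \emph{matched} if there is a bijection $\pi:W\to J$ with $\pi(e)\in I_e$ for all $e$. A matched pair is a \emph{core} if $|I(W')\cap J|>|W'|$ for every nonempty proper subset $W'$ of $W$. Part 1 of the next lemma is due to Frobenius.

\begin{lemma}\label{core}
Let $(W,J)$ be a core.
\begin{enumerate}
\item Form the $W\times J$ matrix with distinct indeterminates in the positions $(e,j)$ with $j\in I_e$, and zeros elsewhere. Its determinant is irreducible over $\Q$ and involves every one of these indeterminates.
\item If $e_0\in W'\subsetneq W$, then the sets $I_e\cap J$, $e\in W'$, with $I_{e_0}\cap J$ listed twice, have distinct representatives.
\end{enumerate}
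\end{lemma}
\begin{proof}
Hall's theorem gives part 2. It also matches $W\setminus e$ to $J\setminus j$ for all $e,j$, so every indeterminate occurs. The determinant is homogeneous of degree one in each row and each column. In a factorization, the indeterminates of a row or a column therefore all occur in the same factor. The incidence graph of $W$ and $J$ is connected, since a proper component would have $|I(W')\cap J|=|W'|$. So one factor is constant.
\end{proof}

\subsection{Preliminaries on finite fields and formal groups}
A finite list of nonzero integer polynomials has a common nonroot over $\F_q$ for every large prime $q$. We call linear forms over $\F_q$ \emph{generic} if their coefficients are such a nonroot, for the finitely many polynomials that the proof requires to be nonzero.

The following is a standard consequence of Weil's bound \cite[Theorem 5.41]{ln}.

\begin{lemma}\label{weil}
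Fix positive integers $k,\lambda$. Let $q\equiv1\pmod\lambda$ be a sufficiently large prime, and let $H$ be the subgroup of index $\lambda$ in $\F_q^\times$. For any distinct $\rho_1,\dots,\rho_k\in\F_q$ and any cosets $C_1,\dots,C_k$ of $H$, some $z\in\F_q$ has $z+\rho_i\in C_i$ for all $i$.
\end{lemma}

\begin{lemma}\textup{\cite{lt}}\label{LT}
Let $\mathcal{O}$ be the ring of integers of the unramified extension of $\Q_p$ of degree $\nu$, and let $\phi(X)=pX+X^{p^\nu}$.
\begin{enumerate}
\item For each $\zeta\in\mathcal{O}^k$, there is a unique $F_\zeta\in\mathcal{O}[[X_1,\dots,X_k]]$ that equals $\sum_i\zeta_iX_i$ up to terms of degree at least two and satisfies $\phi(F_\zeta)=F_\zeta(\phi(X_1),\dots,\phi(X_k))$.
\item The $t$-th iterate of $\phi$ has distinct roots in $\overline{\Q}_p$, all of absolute value less than one. They form an $\mathcal{O}$-module with zero element $0$, in which the linear combination of $\alpha_1,\dots,\alpha_k$ with coefficients $\zeta$ is $F_\zeta(\alpha_1,\dots,\alpha_k)$.
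\end{enumerate}
\end{lemma}

\subsection{Solutions, signed solutions and pools}
Let $V$ be a set of size $v\ge2$. A \emph{$J$-slice} of a function on $V^{I_e}$ is a function on $V^{I_e\cap J}$ obtained by fixing the other coordinates. We also regard it as a function on $V^J$. Slices of different functions may use different fixed values. A \emph{fiber} of a $V$-valued function $h$ is an indicator function $\one[h=k]$ with $k\in V$.

\begin{definition}\label{def}
We define three structures on $V$, each said to have \emph{order} $v$.
\begin{enumerate}
\item A \textbf{solution} consists of maps $f_e:V^{I_e}\to V$ such that, for every core $(W,J)$, any $J$-slices of the $f_e$, $e\in W$, form a bijection $V^J\to V^W$.
\item A \textbf{signed solution} consists of maps $u_e:V^{I_e}\to\Z$ such that, for every matched pair $(W,J)$ and any $J$-slices $\tilde u_e$,
\begin{equation}\label{signed}
\sum_{x\in V^J}\prod_{e\in W}\tilde u_e(x)=1.
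\end{equation}
\item A \textbf{pool system} gives each core $T=(W,J)$ and each $e\in W$ a nonempty set $\mathcal{P}_{T,e}$ of maps $V^{I_e\cap J}\to V$, such that every selection $h_e\in\mathcal{P}_{T,e}$, $e\in W$, forms a bijection $V^J\to V^W$.
\end{enumerate}
\end{definition}

Let $\Sigma$ be the set of orders of solutions. Coordinatewise products show that $\Sigma$ is closed under multiplication. Generic linear forms show that it contains every large prime.

\begin{lemma}\label{toentropy}
If $v\in\Sigma$ and $M$ is a minor of the transversal matroid, then $\log v\cdot\mathbf{r}_M$ is the entropy function of a random vector whose components take values in a set of size $v$.
\end{lemma}
\begin{proof}
We first extend the bijection property to each matched pair $(W,J)$, by induction on $|W|$. If the pair is not a core, some nonempty proper $W'\subset W$ has $J'=I(W')\cap J$ of size $|W'|$. Both $(W',J')$ and $(W\setminus W',J\setminus J')$ are matched. The outputs at $W'$ determine $x_{J'}$, and the other outputs then determine the rest of $x_J$.

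Let $x$ be uniform on $V^{N_s}$ and put $X_e=f_e(x_{I_e})$. Then $X_W$ is uniform on $V^W$ for every independent $W$. Hence $H(X_A)\ge\mathbf{r}(A)\log v$, and \eqref{rank} gives the reverse inequality. So each $X_A$ is determined by the variables in any basis of $A$. Given any value of $X_C$, the vector $X_A$ is therefore uniform on $v^{\mathbf{r}(A\cup C)-\mathbf{r}(C)}$ values. This gives the contractions, and deleting variables gives all minors.
\end{proof}

\begin{example}\label{whirl}
The \emph{whirl} $\mathcal{W}^r$ is the transversal matroid of the sets $\{j\}$ and $\{j,j+1\}$, with $j$ taken modulo $r$. A solution for $\mathcal{W}^3$ requires three Latin squares such that
\[
(x_1,x_2,x_3)\mapsto\bigl(L_1(x_1,x_2),L_2(x_2,x_3),L_3(x_3,x_1)\bigr)
\]
is a bijection. This imposes $v^3$ conditions on only $3v^2$ entries.
\end{example}

\section{Entropy functions on the ray of a gammoid}\label{sec3}
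We construct signed solutions whose order has any prescribed small part. We then multiply the alphabet by large prime fields, first to express the signed solution through pools and then to obtain a solution. Almost every integer has the prime factors that these steps need.

\subsection{Signed solutions}
For $j\in I_e$, let $\mathbf{y}_{ej}=(y_{ej1},\dots,y_{ejd})$ be a block of indeterminates. We consider only polynomials of degree at most one in each block. A \emph{formal solution of width $d$} over a field $K$ consists of
\begin{itemize}
\item for each $e$, a polynomial $\gamma_e$ in the blocks $\mathbf{y}_{ej}$, $j\in I_e$;
\item for each $j$, a linear functional $\mu_j$ on the polynomials in the blocks $\mathbf{y}_{ej}$ with $I_e\ni j$, such that $\mu_j(1)=1$.
\end{itemize}
For every matched pair $(W,J)$, we require
\begin{equation}\label{formal}
\mu_J\Bigl(\prod_{e\in W}\gamma_e\Bigr)=0.
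\end{equation}
Here $\mu_J$ applies each $\mu_j$, $j\in J$, and treats the other indeterminates as coefficients. Every nonempty subset of $W$ is matched to a subset of $J$, so \eqref{formal} also holds with that subset in place of $W$. An invertible linear change of the indeterminates within each block gives another formal solution.

A formal solution is \emph{$v$-integral} over a subring $R$ of $K$ if each $\gamma_e-1$ has coefficients in $vR$ and each $v\mu_j$ maps monomials into $R$.

\begin{lemma}\label{emulate}
Suppose that a formal solution of width $d$ over $\Q$ is $v$-integral over $\Z$, and that $v\ge(d+1)^n$. Then a signed solution of order $v$ exists.
\end{lemma}
\begin{proof}
We write $v\mu_j$ as a sum of evaluations at $v$ integer points. Go through the nonconstant monomials in order of nonincreasing degree. Suppose that the remaining functional has the value $c$ on the current monomial. Subtract the evaluation at the point where one indeterminate of this monomial is $c$, its other indeterminates are $1$, and all the rest are $0$. This makes the value zero, and otherwise affects only proper divisors of the monomial. Fewer than $(d+1)^n$ points are used. Since $v\mu_j(1)=v$, copies of the origin complete the list to exactly $v$ points.

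Index these points by $V$. For $x\in V^{I_e}$, let $g_e(x)$ be the value of $\gamma_e$ when each block $\mathbf{y}_{ej}$ is taken from the point $x_j$ in the list for $j$. Then $u_e=(1-g_e)/v$ has integer values. The left side of \eqref{signed} is the mean of $\prod_{e\in W}(1-\tilde g_e)$ over $V^J$. Expand this product. By \eqref{formal}, every term other than $1$ has mean zero.
\end{proof}

The next lemma applies to every prime power, including those that are too small to carry a linear solution.

\begin{lemma}\label{local}
For every prime power $p^t$, there are a number field $K\subset\Q_p$ and a formal solution over $K$, of some width $d$, that is $p^t$-integral over $K\cap\Z_p$. If $t=1$ and $p>s2^{n+s}$, we can have $d\,[K:\Q]\le p^3$.
\end{lemma}
\begin{proof}
Choose $\nu$ prime to $p$ with $p^\nu>s2^{n+s}\nu^s$, taking $\nu=1$ when possible. Use the notation of Lemma \ref{LT}, and let $G$ be the Galois group of $\mathcal{O}$ over $\Z_p$.

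We choose $\zeta_{ej}\in\mathcal{O}$, with $\zeta_{ej}=0$ for $j\notin I_e$, such that
\begin{equation}\label{unit}
\det\bigl(\sigma_j\zeta_{ej}\bigr)_{e\in W,\,j\in J}\ \text{is a unit}
\end{equation}
for all matched pairs $(W,J)$ and all $\sigma_j\in G$. If the residues of the $\zeta_{ej}$, $j\in I_e$, are independent and uniform, each of these at most $2^{n+s}\nu^s$ conditions fails with probability at most $s/p^\nu$. So the choice is possible. Put $\zeta_j=(\zeta_{ej}:I_e\ni j)$.

Let $f\in\Z[X]$ be the $t$-th iterate of $\phi$, let $\mathcal{A}$ be its set of roots, and let $d=\deg f-1$. Define
\[
Y_{ej}(\alpha)=1+\sum_{k=1}^d\alpha^ky_{ejk},\quad
\gamma_e=-\sum_{\alpha\in\mathcal{A}\setminus0}\ \prod_{j\in I_e}Y_{ej}(\alpha).
\]
The coefficients of $1-\gamma_e$ are power sums $\sum_{\alpha\in\mathcal{A}}\alpha^k$ with $k\ge0$. These are the coefficients of $f'/f$ as a series in $1/X$. Since $p$ divides $\phi'$, the chain rule shows that $p^t$ divides $f'$. As $f$ is monic, the power sums lie in $p^t\Z$.

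Let $P_j$ be the polynomial of degree at most $d$ in each $X_e$, $I_e\ni j$, whose value at every tuple $\boldsymbol\alpha$ of roots is
\[
P_j(\boldsymbol\alpha)=\frac1\nu\sum_{\sigma\in G}\one[F_{\sigma\zeta_j}(\boldsymbol\alpha)=0].
\]
By interpolation, its coefficients lie in the splitting field of $f$ over $\Q$. We claim that $p^tP_j$ has coefficients in $\Z_p$. The polynomial $\psi=f/X$ equals $p^t$ at $0$ and vanishes at the other roots. Thus $p^tP_j$ agrees on tuples of roots with the series $\nu^{-1}\sum_\sigma\psi(F_{\sigma\zeta_j})$. Uniqueness in Lemma \ref{LT} gives $\sigma F_\zeta=F_{\sigma\zeta}$, so this series has coefficients in $\Z_p$. Since $f\equiv X^{d+1}\pmod p$, Weierstrass division by the $f(X_e)$ reduces it to a polynomial over $\Z_p$ of degree at most $d$ in each variable. This polynomial is $p^tP_j$, which proves the claim.

Let $K$ be the intersection of the splitting field with $\Q_p$. With the convention $y_{ej0}=1$, let $\mu_j(\prod_ey_{ejk_e})$ be the coefficient of $\prod_eX_e^{k_e}$ in $P_j$. Then $\mu_j(1)=P_j(0)=1$, and
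\[
\mu_j\Bigl(\prod_{e:\,I_e\ni j}Y_{ej}(\alpha_e)\Bigr)=P_j(\boldsymbol\alpha).
\]
Expand the left side of \eqref{formal} as a sum over nonzero roots $\alpha_e$, $e\in W$, and put $\alpha_e=0$ for $e\notin W$. Each term has the factor $\prod_{j\in J}P_j(\boldsymbol\alpha)$. If this factor were nonzero, there would be $\sigma_j\in G$ with $\sum_e(\sigma_j\zeta_{ej})\alpha_e=0$ in the module $\mathcal{A}$ for all $j\in J$. By \eqref{unit}, all $\alpha_e$ would be zero. Hence \eqref{formal} holds.

If $t=\nu=1$, then $d=p-1$, and the splitting field of $X^p+pX$ has degree at most $(p-1)^2$.
\end{proof}

\begin{lemma}\label{descent}
For each prime power $p^t$ exactly dividing $v$, take a field $K_p$ and a width $d_p$ from Lemma \ref{local}. There is a formal solution over $\Q$, of width $d=\sum_pd_p[K_p:\Q]$, that is $v$-integral over $\Z$.
\end{lemma}
\begin{proof}
Let $E=\prod_pK_p$. A homomorphism $\sigma:E\to\overline\Q$ is an embedding of one $K_p$. It turns the formal solution over that field into one over $\overline\Q$, which we write as $(\gamma_e^\sigma,\mu_j^\sigma)$ in its own indeterminates $y^\sigma_{ejk}$. Merge the blocks with the same $(e,j)$. For $c\in E$, put
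\[
\gamma_e=\sum_\sigma\sigma(c)\gamma_e^\sigma,\qquad
\mu_j\Bigl(\prod_\sigma m_\sigma\Bigr)=\prod_\sigma\mu_j^\sigma(m_\sigma),
\]
where $m_\sigma$ is a monomial in the $y^\sigma$. When we expand \eqref{formal}, each term is a product over $\sigma$. The factor of any $\sigma$ selected by a nonempty subset of $W$ is zero. So this is a formal solution of width $d$.

Choose a basis $(\omega_{pi})_i$ of $K_p$ over $\Q$. For the embeddings $\sigma$ of $K_p$, substitute
\[
y^\sigma_{ejk}=\sum_i\sigma(\omega_{pi})\,w_{ejkpi}.
\]
This change is invertible. An automorphism of $\overline\Q$, acting on coefficients and fixing the $w$'s, permutes the $y^\sigma$. It fixes $\gamma_e$ and commutes with $\mu_j$. Thus, in the $w$'s, the formal solution is defined over $\Q$.

We may still choose $c\in E$ and apply a matrix $D\in GL_d(\Q)$ to every block. Fix $p\mid v$. The coefficients of $\gamma_e$ and the values of $\mu_j$ on monomials extend to continuous functions of
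\[
(c,D)\in(E\otimes\Q_p)\times GL_d(\Q_p).
\]
So the pairs that give $v$-integrality over $\Z_p$ form an open set.

This set is nonempty. Embed $\overline\Q$ in $\overline\Q_p$, and let $\sigma_0$ be the inclusion $K_p\subset\Q_p$. Take $c\in E\otimes\Q_p$ to be the idempotent on which $\sigma_0$ is $1$ and every other $\sigma$ is $0$. Then $\gamma_e=\gamma_e^{\sigma_0}$. The $y^{\sigma_0}$ in a block are independent $\Q_p$-linear forms in the $w$'s. Complete them to a basis, and multiply the added forms by a high power of $p$. Then $v\mu_j$ is integral on every monomial that contains an added form. On the other monomials it is integral by Lemma \ref{local}.

By the Chinese remainder theorem, some rational pair $(c,D)$ lies in these open sets for all $p\mid v$. The remaining denominators are prime to $v$. Multiply $D$ by an integer prime to $v$ to clear those of the $v\mu_j$. Then multiply $c$ by an integer congruent to $1$ modulo $v$ to clear those of the $\gamma_e$.
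\end{proof}

\begin{proposition}\label{signedexist}
Fix a positive integer $m$. If $y$ is sufficiently large and $w$ is a product of $7n$ distinct primes from $(y,y^2]$, then a signed solution of order $mw$ exists.
\end{proposition}
\begin{proof}
Lemmas \ref{local} and \ref{descent} give a width $d\le C+7ny^6$, where $C$ does not depend on $y$. For large $y$, we have $(d+1)^n\le y^{7n}<mw$. Apply Lemma \ref{emulate}.
\end{proof}

\subsection{Spreading a signed function over a prime field}
An \emph{affine combination} will mean a linear combination with integer coefficients of sum one. A \emph{regular list} on a finite set is a finite nonempty list of $\{0,1\}$-valued functions whose average is the constant $1/v$. For example, the fibers of a nonempty set of $V$-valued functions form a regular list.

Suppose that a set is split into parts, with a regular list on each part. The functions that restrict to a member of each list form a regular list, the \emph{product list}. A function that is an affine combination on each part is an affine combination of the product list, as one sees by multiplying coefficients.

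\begin{lemma}\label{spread}
Let $\mathcal{R}_\tau$, $\tau\in\mathcal{T}$, be a finite nonempty family of regular lists on a finite set $\Omega$. Let $L_k:\Omega\to\Z$, $k\in V$, have sum $1$. Suppose that each $L_k$ is an affine combination of members of $\mathcal{R}_\tau$, for every $\tau$.

Then there is a multiple $\lambda$ of $v$ with the following property. For every large prime $q\equiv1\pmod\lambda$ and any distinct nonzero $\rho_\tau\in\F_q$, there are maps $\kappa:\Omega\times\F_q\to V$ and $c:\Omega\times\F_q\to\F_q$ such that
\begin{enumerate}
\item for all $\tau\in\mathcal{T}$, $k\in V$ and $t\in\F_q$, the function
\begin{equation}\label{count}
\omega\mapsto\#\{z:\kappa(\omega,z)=k,\ z+\rho_\tau c(\omega,z)=t\}
\end{equation}
belongs to $\mathcal{R}_\tau$;
\item $\#\{z:\kappa(\omega,z)=k\}=L_k(\omega)+(q-1)/v$ for all $\omega,k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\mathcal{T}_0=\mathcal{T}\sqcup\{0\}$ and $\rho_0=0$. Call the elements of $\Omega\times V$ \emph{items}, and put $L(\omega,k)=L_k(\omega)$. For $\tau\in\mathcal{T}$, a \emph{$\tau$-bin} is a function $b$ on the items with $b(\cdot,k)\in\mathcal{R}_\tau$ for all $k$. A \emph{$0$-bin} is the indicator of the graph of a map $\Omega\to V$. For each $\tau\in\mathcal{T}_0$, the $\tau$-bins form a product list. So they form a regular list, and we can write
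\[
L=b_\tau+\sum_i(b'_{\tau i}-b''_{\tau i})
\]
with finitely many $\tau$-bins.

The \emph{$\tau$-line with label $t$} is $\{(z,c):z+\rho_\tau c=t\}$. For a function $\Phi$ on the plane, let $\Phi[\tau,t]$ be its sum over this line. It suffices to find $\Phi:\F_q^2\to\Z_{\ge0}^{\Omega\times V}$, with total sum $L+(q-1)/v$, such that every $\Phi[\tau,t]$ is a $\tau$-bin. Indeed, the condition for $\tau=0$ says that each $(\omega,z)$ has a unique $(k,c)$ with $\Phi(z,c)(\omega,k)=1$. This defines $\kappa$ and $c$.

\emph{Step 1: a signed function.} In Steps 1 and 2, coordinates and labels are linear forms over $\F_q$ in indeterminates. Let $w_\sigma=(-\rho_\sigma,1)$, the direction of the $\sigma$-lines. For $S\subseteq\mathcal{T}_0$, put
\[
\Theta_S=\sum_{S'\subseteq S}(-1)^{|S'|}\,\delta_{\sum_{\sigma\in S'}\theta_\sigma w_\sigma},
\]
where $\delta$ is a unit point mass. Each use of $\Theta_S$ has fresh indeterminates $\theta_\sigma$. Its sum over every $\sigma$-line with $\sigma\in S$ is zero. Define
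\[
\Phi_0=L\delta_0-\sum_{\tau\in\mathcal{T}_0}\sum_i(b'_{\tau i}-b''_{\tau i})\,\Theta_{\mathcal{T}_0\setminus\tau}.
\]
Its total sum is $L$, and $\Phi_0[\tau,0]=b_\tau$. Every other $\Phi_0[\tau,t]$ is zero or a difference of two $\tau$-bins.

\emph{Step 2: separating the negative terms.} Write $\Phi_0$ as a sum of \emph{tokens}, each a unit mass with a sign, an item and a position. Call a line \emph{old} if it contains the origin or one of these tokens.

Replace each token $\pm\delta_u$ by the convolution $\pm\delta_u*(\delta_0-\Theta_{\mathcal{T}_0})$. No line sum changes. The new tokens correspond to the nonempty sets $S'$, and all have distinct positions. Such a token lies on an old $\tau$-line exactly when $S'=\{\tau\}$. So each token lies on at most one old line. A $\tau$-line that is not old has either no tokens or two of opposite signs, whose sets $S'$ differ by $\tau$.

Suppose that an old $\tau$-line carries two tokens $\delta_u$ and $-\delta_{u'}$ with the same item. Replace them by
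\[
(\delta_u-\delta_{u'})*(\delta_0-\Theta_{\mathcal{T}_0\setminus\tau}).
\]
Again no line sum changes. For $\sigma\ne\tau$, the points $u,u'$ lie on distinct $\sigma$-lines, neither of them old. On these lines, the tokens with $S'=\{\sigma\}$ take their places, with the same signs. Every other line through a new token has a fresh indeterminate in its label and carries exactly two tokens, of opposite signs. In particular, no new token lies on an old line. Repeat this until no such pair remains.

Let $\Phi_1$ be the resulting function, and let $\Phi^-\ge0$ count its negative tokens. On an old line, no cancellation remains. Since $b_\tau\ge0$, no negative token lies on a line through the origin. Every other line that contains a token has a $\tau$-bin $b_{\tau,t}$ such that
\begin{equation}\label{room}
\Phi^-[\tau,t]\le b_{\tau,t},\qquad b_{\tau,t}+\Phi_1[\tau,t]\ \text{is a $\tau$-bin}.
\end{equation}
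For an old line with sum $b'-b''$, take $b''$. Any other line has sum zero and one negative token, and we take a bin containing its item.

The number of lines that contain tokens is at most a constant $C\ge1$, independent of $q$ and the $\rho_\tau$. Choose $\lambda>C^2$, divisible by $v$, such that for every $\tau$ the constant $\lambda/v$ is a sum of $\lambda$ $\tau$-bins in which each $\tau$-bin occurs at least $C$ times. This is possible because the lists are regular. Let $H$ be the subgroup of index $\lambda$ in $\F_q^\times$.

\emph{Step 3: specialization.} Every position is a sum of distinct vectors $\theta w_\sigma$, and each indeterminate $\theta$ has a fixed direction $w_\sigma$. So distinct nonzero labels of occupied $\tau$-lines are linearly independent. Give the indeterminates independent uniform values in $\F_q$. A nonzero label vanishes with probability $1/q$. Two distinct ones fall in the same coset of $H$ with probability at most $1/\lambda$. Since $C/q+\binom C2/\lambda<1$, we can fix values for which, for each $\tau$, these labels are nonzero and lie in distinct cosets.

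\emph{Step 4: completion.} For each $\tau$, assign the $\lambda$ bins chosen above to the $\lambda$ cosets, so that the coset of each label $t$ in \eqref{room} receives $b_{\tau,t}$. Fix an item $\iota$. For each $\tau$, exactly $\lambda/v$ cosets have a bin containing $\iota$. By \eqref{room}, the $\tau$-labels of the negative tokens with item $\iota$ lie in distinct cosets among these. Group the unused cosets into tuples, with one coset for each $\tau$. For each tuple, Lemma \ref{weil} gives a point $(z,1)$ whose labels lie in those cosets.

These points and the positions of the negative tokens form a set $U_\iota$ of size $\lambda/v$. Let $\Psi$ put a unit mass with item $\iota$ at $hu$, for all $\iota$, $u\in U_\iota$ and $h\in H$. Then $\Psi\ge\Phi^-$ and $\Psi[\tau,0]=0$. For $t\ne0$, the sum $\Psi[\tau,t]$ is the bin of the coset of $t$. The total sum of $\Psi$ is the constant $(q-1)/v$. By \eqref{room}, $\Phi=\Psi+\Phi_1$ has the required properties.
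\end{proof}

We use \eqref{count} in the following way. Let $y,\ell_2,\dots,\ell_m$ be a basis of the linear forms on $\F_q^m$, and let $z=\rho_\tau y+\sum_i\beta_i\ell_i$. For constants $b,\eta,\eta_i$ and $k$, consider the system
\begin{equation}\label{system}
\begin{gathered}
\ell_i(\xi)=\eta_i\ \ (2\le i\le m),\qquad \kappa(\omega,z(\xi)+b)=k,\\
y(\xi)+c(\omega,z(\xi)+b)=\eta.
\end{gathered}
\end{equation}
Since $\rho_\tau\ne0$, the function $z(\xi)+b$ is a coordinate on the line where all $\ell_i(\xi)=\eta_i$. So the number of solutions $\xi$ is \eqref{count} with $t=b+\rho_\tau\eta+\sum_i\beta_i\eta_i$. As a function of $\omega$, it belongs to $\mathcal{R}_\tau$. By Cramer's rule,
\begin{equation}\label{slope}
\rho_\tau=\det(z,\ell_2,\dots,\ell_m)/\det(y,\ell_2,\dots,\ell_m).
\end{equation}

\subsection{From signed solutions to solutions}
In a pool system, every fiber has mean $1/v$. Let $\Lambda_{T,e}$ be the group of integer combinations of fibers of members of $\mathcal{P}_{T,e}$. It contains the integer constants. A function $V^{I_e}\to\Z$ is \emph{decomposable with mean $\alpha$} if, for every core $T=(W,J)$ with $e\in W$, each of its $J$-slices lies in $\Lambda_{T,e}$ and has mean $\alpha$.

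\begin{proposition}\label{finish}
Suppose that, in a pool system of order $v$, each $e$ has a decomposable function $u_e$ with mean $1/v$. Then there is $\lambda$ such that $vq_1\cdots q_n\in\Sigma$ for all large primes $q_1,\dots,q_n\equiv1\pmod\lambda$.
\end{proposition}
\begin{proof}
Fix $e$, and let $\mathcal{T}$ be the set of cores $T=(W,J)$ with $e\in W$. Let $\mathcal{R}_T$ be the product list of functions on $V^{I_e}$ whose $J$-slices are all fibers of members of $\mathcal{P}_{T,e}$. Let one $L_k$ be $1-(v-1)u_e$, and let the others be $u_e$. Every slice of an $L_k$ lies in $\Lambda_{T,e}$ and has mean $1/v$, so it is an affine combination of fibers. Thus the hypotheses of Lemma \ref{spread} hold.

Over $\F_{q_e}$, take a generic form $\ell^e_i$ in the coordinates $I_i$ for each $i\in N_n$, and one more generic form $z_e$ in the coordinates $I_e$. For $T\in\mathcal{T}$, restrict these forms to $J$. Define $\rho_T$ by \eqref{slope}, using $z_e$, $y=\ell_e^e$, and the $\ell_i^e$ with $i\in W\setminus e$. By Lemma \ref{core}, this rational function of the coefficients is nonzero and in lowest terms, and its denominator determines $T$. So the $\rho_T$ are distinct and nonzero for generic forms. Lemma \ref{spread} gives maps $\kappa_e$ and $c_e$. Let $\lambda$ be a common multiple of the $n$ moduli.

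Use the alphabet $V\times\prod_i\F_{q_i}$, and write an input as $(x,\xi^1,\dots,\xi^n)$. Define the components of $f_e$ to be
\[
\begin{array}{ll}
\kappa_e(x_{I_e},z_e(\xi^e))&\text{in }V,\\
\ell_e^e(\xi^e)+c_e(x_{I_e},z_e(\xi^e))&\text{in }\F_{q_e},\\
\ell_e^i(\xi^i)&\text{in }\F_{q_i},\ i\ne e.
\end{array}
\]
Fix a core $T=(W,J)$, slices of the $f_e$, and their outputs for $e\in W$. Given $x\in V^J$, the equations for the different $\xi^i$ are separate. For $i\notin W$, they form a nonsingular linear system. For $i\in W$, they have the form \eqref{system}, with constants independent of $x$. Their number of solutions, as a function of $x$, is therefore a fiber $R_i$ of a member of $\mathcal{P}_{T,i}$. The number of preimages is $\sum_x\prod_{i\in W}R_i(x)=1$.
\end{proof}

It remains to make a signed solution decomposable. A \emph{state} on $V$ is a pool system together with finite sets $\mathcal{G}_{T,e}$ of integer functions on $V^{I_e\cap J}$, called \emph{pending} functions. These sets are empty when $|W|=1$. For each core, we require
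\begin{equation}\label{null}
\sum_{x\in V^J}\prod_{e\in W}\varphi_e(x)=0
\end{equation}
whenever each $\varphi_e$ is in $\mathcal{G}_{T,e}$ or is a fiber of a member of $\mathcal{P}_{T,e}$, and at least one $\varphi_e$ is pending. When we enlarge $V$ to $V\times\F_q$, we regard the old functions as functions that ignore the new coordinates.

\begin{lemma}\label{step}
Given a state on $V$ and $g\in\mathcal{G}_{T_0,e_0}$, there is $\lambda$ such that, for every large prime $q\equiv1\pmod\lambda$, some state on $V\times\F_q$ has the following properties.
\begin{enumerate}
\item Its pending sets are the old ones, with $g$ removed from $\mathcal{G}_{T_0,e_0}$.
\item Each new $\Lambda_{T,e}$ contains the old one, and the new $\Lambda_{T_0,e_0}$ contains $g$.
\item Each $e$ has a decomposable function with mean $1/q$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $T_0=(W_0,J_0)$ and $I=I_{e_0}\cap J_0$. Fix $h_e^*\in\mathcal{P}_{T_0,e}$ for each $e\in W_0$.

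\emph{Step 1: spreading $g$.} Let $\mathcal{T}$ be the set of tuples $\tau=(h_e,k_e)_{e\in W_0\setminus e_0}$ with $h_e\in\mathcal{P}_{T_0,e}$ and $k_e\in V$. Put
\[
C_\tau=\{x\in V^{J_0}:h_e(x)=k_e\text{ for all }e\in W_0\setminus e_0\}.
\]
The function $h^*_{e_0}$ maps $C_\tau$ bijectively to $V$, so $C_\tau$ projects injectively to $V^I$. Let $\mathcal{R}_\tau$ list the fibers of all maps $V^I\to V$ that are bijective on this projection. Its members are the indicators of the sets that meet the projection exactly once. Hence every integer function on $V^I$ with sum $1$ over $C_\tau$ is an affine combination of them.

Choose distinct $k^+,k^-\in V$ and put
\[
L_k=\one[h^*_{e_0}=k]+(\one[k=k^+]-\one[k=k^-])\,g.
\]
By \eqref{null}, each $L_k$ has sum $1$ over each $C_\tau$. So Lemma \ref{spread} applies with $\Omega=V^I$.

Over $\F_q$, take a generic form $\ell_{e,h,k}$ in the coordinates $I_e$ for each $e\in W_0$, $h\in\mathcal{P}_{T_0,e}$ and $k\in V$. Take one generic form $\ell_e$ in the coordinates $I_e$ for each $e\notin W_0$, and two generic forms $y,z$ in the coordinates $I$. Define $\rho_\tau$ by \eqref{slope}, using the restrictions of the $\ell_{e,h_e,k_e}$ to $J_0$. The denominators for distinct $\tau$ involve different indeterminates. By Lemma \ref{core}, the $\rho_\tau$ are distinct and nonzero. Let $\kappa,c$ be the maps from Lemma \ref{spread}.

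\emph{Step 2: the new pools.} On $(V\times\F_q)^{I_e}$, define
\[
m_e(x,\xi)=\begin{cases}\ell_{e,h_e^*,h_e^*(x)}(\xi),&e\in W_0,\\ \ell_e(\xi),&e\notin W_0.\end{cases}
\]
For $T\ne T_0$, the new pool at $e$ consists of the pairs $(h,\tilde m)$, where $h\in\mathcal{P}_{T,e}$ and $\tilde m$ is a $J$-slice of $m_e$. For $T_0$, it contains $(h(x),\ell_{e,h,h(x)}(\xi))$ for each $h\in\mathcal{P}_{T_0,e}$, with $\xi$ zero outside $J_0$. Call all these maps \emph{ordinary}. To the pool at $(T_0,e_0)$ we also add, for each $b\in\F_q$, the map
\[
h^{(b)}=\bigl(\kappa(x_I,z(\xi)+b),\ y(\xi)+c(x_I,z(\xi)+b)\bigr).
\]

\emph{Step 3: this is a state.} Select a fiber or a pending function at each element of a core. We must show that the sum of their product is $1$ if all are fibers, and $0$ otherwise. Let $W_1$ be the set of elements with an ordinary fiber. For fixed $x$, their second components impose $|W_1|$ independent linear equations on $\xi$.

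If no $h^{(b)}$ is used, summing over $\xi$ gives $q^{|W|-|W_1|}$ times the corresponding old sum. This has the required value.

Suppose that a fiber of $h^{(b)}$ is used, with first component $k$, and that no function is pending. The ordinary fibers determine a tuple $\tau$ and force $x\in C_\tau$. By \eqref{system}, the number of $\xi$ is $R(x_I)$ for some $R\in\mathcal{R}_\tau$. Its sum over $C_\tau$ is $1$.

Suppose that this fiber of $h^{(b)}$ is used and some function is pending. Then $W_1\cup\{e_0\}\subsetneq W_0$. By part 2 of Lemma \ref{core}, the forms $y$, $z$ and those at $W_1$ are independent. By part 2 of Lemma \ref{spread}, summing over $\xi$ gives a power of $q$ times an old sum with $L_k+(q-1)/v$ at $e_0$. This function is a linear combination of $g$ and the fibers of $h^*_{e_0}$. Another factor is pending, so the sum is $0$ by \eqref{null}.

\emph{Step 4: properties 2 and 3.} Summing ordinary fibers over their second component gives the old fibers. Also,
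\[
\sum_{b,\eta\in\F_q}\one[h^{(b)}=(k^+,\eta)]=\one[h^*_{e_0}=k^+]+g+\frac{q-1}v.
\]
This proves property 2. For every core containing $e$, each slice of $\one[m_e=0]$ is a sum of fibers of one ordinary map. It has mean $1/q$, because for each $x$ it is the indicator of an affine hyperplane. This proves property 3.
\end{proof}

\subsection{Almost all $v$ are in $\chi_M$}
Say that a property holds for \emph{enough} $w$ if, for every $B$ and $\epsilon>0$, there is a finite set of positive integers with the property such that
\begin{itemize}
\item no member has a prime factor at most $B$, and
\item the integers divisible by some member have density greater than $1-\epsilon$.
\end{itemize}
Call $v$ \emph{good} if $vw\in\Sigma$ for enough $w$. Every $v\in\Sigma$ is good, since we can take $w=1$.

\begin{lemma}\label{enough}
If $vw$ is good for enough $w$, then $v$ is good. Moreover, each of the following families contains enough $w$:
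\begin{enumerate}
\item the primes $q\equiv1\pmod\lambda$ above a given bound;
\item the products of $k$ distinct primes from a common interval $(y,y^2]$, with $k$ fixed and $y$ above a given bound.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose a finite set $U$ of such $w$, with bound $B$ and error $\epsilon/2$. For each $w\in U$, choose a set $U_w$ that shows $vw$ to be good, with bound $\max(B,w)$ and error $\epsilon/(2|U|)$. Each $w'\in U_w$ is prime to $w$. So the products $ww'$ show that $v$ is good.

Divisibility by distinct primes gives independent events with respect to density. The reciprocals of the primes in the first family have divergent sum, by Dirichlet's theorem. This proves the claim for that family. For the second, split $(y,y^2]$ at the points $y^{2^{i/k}}$, $0<i<k$. By Mertens' theorem, the density of integers with a prime factor in each of the $k$ parts tends to $(1-2^{-1/k})^k>0$. These events are independent for disjoint intervals, so finitely many intervals give density greater than $1-\epsilon$.
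\end{proof}

\begin{proposition}\label{good}
Every positive integer is good.
\end{proposition}
\begin{proof}
By Proposition \ref{signedexist} and Lemma \ref{enough}, it suffices to treat the order $v$ of a signed solution $(u_e)$.

Fix $k_0\in V$. For each core $T=(W,J)$, choose a matching $\pi:W\to J$, and let $\mathcal{P}_{T,e}$ consist of the projection $x\mapsto x_{\pi(e)}$. If $|W|\ge2$, let $\mathcal{G}_{T,e}$ consist of the functions $\tilde u_e-\one[x_{\pi(e)}=k_0]$, where $\tilde u_e$ is a $J$-slice of $u_e$. If we select slices on $W'\subseteq W$ and fibers elsewhere, the sum of their product is $1$. This is clear if $W'$ is empty, and otherwise it is \eqref{signed} for $(W',\pi(W'))$. Taking differences gives \eqref{null}. So we have a state.

Let $t$ be the total size of its pending sets. Apply Lemma \ref{step} $t$ times, with primes $q_1,\dots,q_t$, each larger than the current alphabet size. No pending function remains, and the alphabet has size $v'=vq_1\cdots q_t$.

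Each $u_e$ is now decomposable. For cores with $|W|\ge2$, this follows from property 2 of Lemma \ref{step}. For $|W|=1$, the initial group $\Lambda_{T,e}$ already contained all integer functions on $V$. The slices have mean $1/v$, by \eqref{signed} with $W=\{e\}$. By properties 2 and 3, each $e$ also has decomposable functions with means $1/q_1,\dots,1/q_t$. The denominators are pairwise coprime, so an integer combination of these functions has mean $1/v'$.

Proposition \ref{finish} and $n$ applications of Lemma \ref{enough} show that $v'$ is good. At each step, $q_i$ could be any large prime congruent to $1$ modulo a number fixed by the earlier choices. Applying Lemma \ref{enough} to $q_t,\dots,q_1$ in turn shows that $v$ is good.
\end{proof}

\begin{theorem}\label{main}
For every gammoid $M$, the set $\chi_M$ has natural density one. More precisely, for almost all $v$, the function $\log v\cdot\mathbf{r}_M$ is the entropy function of a random vector whose components take values in a set of size $v$.
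\end{theorem}
\begin{proof}
Write $M$ as a minor of a transversal matroid. By Lemma \ref{toentropy}, it suffices to show that $\Sigma$ has density one. Choose $B$ such that every prime above $B$ lies in $\Sigma$. Let $m(v)$ be the largest divisor of $v$ whose prime factors are all at most $B$.

Fix a possible value $m$ of $m(v)$. By Proposition \ref{good}, almost every integer has a divisor $w$ that has no prime factor at most $B$ and satisfies $mw\in\Sigma$. If $v$ has such a divisor and $m(v)=m$, then $v/(mw)$ is a product of primes above $B$, so $v\in\Sigma$. Thus $\{v\notin\Sigma:m(v)=m\}$ has density zero.

The sum of $1/m$ over all possible $m$ is $\prod_{p\le B}(1-1/p)^{-1}$, which is finite. So the upper density of $\{v:m(v)>m_0\}$ tends to zero as $m_0\to\infty$. The theorem follows.
\end{proof}

\section{Faces, networks and two obstructions}\label{sec4}
\subsection{Entropy functions on $(M,U_{1,n'}^n)$}
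Let $U_{1,n'}^n$ be the rank-one matroid on $N_n$ with nonloops $N_{n'}$. Suppose that it spans a 2-dimensional face with $M$, and write $(a,b)$ for $a\mathbf{r}_M+b\mathbf{r}_{U_{1,n'}^n}$, where $a,b\ge0$. If $\chi_M$ is nonempty, the face has one of three types \cite[Theorem III.3]{hc2}. An \emph{all-entropic} face has all points with $a,b>0$ entropic. For the other two, consider the strip $\log(v-1)<a\le\log v$. Entropic points in it satisfy $a+b\ge\log v$ on a \emph{Mat\'u\v{s}-type} face, and $a=\log v$ on a \emph{Chen--Yeung-type} face. These conditions are sufficient when $v\in\chi_M$. Theorem \ref{main} therefore gives the following.

\begin{corollary}
Let $M$ be a gammoid that spans a 2-dimensional face with $U_{1,n'}^n$. Either the face is all-entropic, or, for almost all $v$, its entropic points with $\log(v-1)<a\le\log v$ are exactly
\begin{enumerate}
\item those with $a+b\ge\log v$, if it is of Mat\'u\v{s} type;
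\item those with $a=\log v$, if it is of Chen--Yeung type.
\end{enumerate}
\end{corollary}

\subsection{Multicast networks}
\begin{corollary}
In a finite acyclic network, let one source hold $k$ messages, and let each receiver be joined to it by $k$ edge-disjoint paths. For almost all $v$, there is a code in which each message and each edge carries one symbol of an alphabet of size $v$, and every receiver recovers all messages without error.
\end{corollary}
\begin{proof}
Add $k$ edges into the source, one for each message. Call a set of edges independent if it consists of the last edges of edge-disjoint paths that start with message edges. This is a gammoid of the line digraph. The message edges form a basis, and the edges into each receiver span. Every other edge lies in the closure of the edges into its tail, because a path ending with it can be shortened by one edge. So, in a random vector from Theorem \ref{main}, the messages are independent and uniform, each edge symbol is a function of the symbols entering its tail, and each receiver can decode.
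\end{proof}

\subsection{Two obstructions}
Both obstructions use a parity argument of Mann \cite{mann}.

\begin{lemma}\label{parity}
Let a permutation group $P$ have exactly two orbits, of the same odd size. Then no permutation $g$ agrees with every member of $P$ at exactly one point.
\end{lemma}
\begin{proof}
Let $A,A'$ be the orbits. The mean number of agreements is $(|A\cap g^{-1}A|+|A'\cap g^{-1}A'|)/|A|$. The two terms in the numerator are equal, so the mean is not $1$.
\end{proof}

Let $O_7$ be obtained from $M(K_4)$ by adding a point freely on a three-point line. Like the whirls, it is representable over every field with at least three elements. The group structure used for it below is due to Mat\'u\v{s} \cite{matus99}.

\begin{proposition}\label{obstruction}
\leavevmode
\begin{enumerate}
\item No $v\equiv2\pmod4$ belongs to $\chi_{O_7}$.
\item If $v=2p^t$ for an odd prime $p$, and $r>v!$, then $v\notin\chi_{\mathcal{W}^r}$.
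\end{enumerate}
\end{proposition}
\begin{proof}
Suppose that $v$ belongs to the set in question. Every variable is then uniform on $v$ values \cite{ccb1}. For a three-element circuit $\{i,j,e\}$, each value of $X_e$ gives a bijection from the values of $X_i$ to those of $X_j$. These $v$ bijections form a sharply transitive set.

For part 1, let the edges $1,2,3$ of $K_4$ share a vertex. The other three edges give sharply transitive sets $S_{12},S_{23},S_{13}$. They form a circuit, so $S_{23}S_{12}\subseteq S_{13}$. Relabel the values so that $S_{12}$ and $S_{23}$ contain the identity. Then the three sets are equal and form a regular group of order $v$. An involution in it is an odd permutation, so its even elements form a subgroup with two orbits of size $v/2$. By symmetry, we may take the seventh point on the line through $1$ and $2$. A value of its variable gives a bijection that agrees exactly once with each member of $S_{12}$. This contradicts Lemma \ref{parity}.

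For part 2, let $S_j$ be the sharply transitive set given by the element $\{j,j+1\}$. These $r$ elements form a basis, so every product $h_r\cdots h_1$ with $h_j\in S_j$ has exactly one fixed point. Relabel so that $S_1,\dots,S_{r-1}$ contain the identity. The sets $Q_0=\{\mathrm{id}\}$ and $Q_j=S_jQ_{j-1}$ are nested. Since $r>v!$, we have $Q_j=Q_{j-1}$ for some $j<r$. The transitive group $G$ generated by $S_j$ then lies in $Q_{j-1}\subseteq Q_{r-1}$. So $h_r^{-1}$ agrees exactly once with each member of $G$. Every orbit of a Sylow $p$-subgroup of $G$ has size a power of $p$ divisible by $p^t$. Hence there are two orbits, both of size $p^t$, which contradicts Lemma \ref{parity}.
\end{proof}

Part 1 shows that the hypothesis of Theorem \ref{main} cannot be weakened to representability over all large fields. Part 2 shows that $\chi_{\mathcal{W}^r}\ne\chi_{U_{2,4}}$ for large $r$, so the uniform minors of a gammoid do not determine its p-characteristic set. Our construction needs many prime factors of $v$. We do not know whether a fixed gammoid can omit infinitely many $v$, for example all $v=2p$ with $p$ prime.

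\end{document}
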